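# Sharp Time-Uniform Rates for Recursive Monte Carlo Filters with Power-Law Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the expected total variation error of the recursive Monte Carlo filter with $n$ particles in autoregressive models on $\mathbb R^d$ with a Lipschitz state map and a bi-Lipschitz observation map. The data are generated by the model. Under the conditions of Lei and Bickel (2013), we remove the tail term from their time-uniform bound and obtain the rate $n^{-1/2}$. We then consider state and observation noise densities of order $|x|^{-d-\alpha}$ and $|x|^{-d-\beta}$. If $\beta\ge\alpha$ and the initial state has a moment of order greater than $d$, the time-uniform error is at most of order $n^{-1/2}$, $n^{-1/2}\log n$, or $n^{-(\alpha+\beta)/(d+\beta)}$, according as $2\alpha+\beta$ is greater than, equal to, or less than $d$. Matching lower bounds hold whenever the state map is bi-Lipschitz. If $\beta<\alpha$ and the state map is expanding, the error tends to its largest possible value for every $n$. The upper bounds come from an oracle inequality that compares the algorithm with independent sampling from the exact filter.

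*Key words and phrases:* heavy tails, lower bound, oracle inequality, particle filter, state space model.

## 1 Introduction

Let $(X_i,i\ge0)$ be a Markov chain on $\mathbb R^d$ with initial law $p_0$ and transition density $q(x,x')$. Given the chain, let the observations $Y_i$, $i\ge1$, be independent with densities $g(\cdot\,;X_i)$. The optimal filter $\pi_s$ is the conditional law of $X_s$ given $Y_1^s=(Y_1,\dots,Y_s)$. The recursive Monte Carlo (RMC) filter of Künsch (2005) approximates it by a random density $\hat\pi_s$, using $n$ draws at each step. We are interested in the size of

$$\sup_{s\ge1}e_s,\qquad e_s=E\|\hat\pi_s-\pi_s\|. \tag{1.1}$$

Here $\|\cdot\|$ is the total variation norm, normalized so that $\|f\|=\int|f|$, and the expectation is over both the data and the simulation. In particular $e_s\le2$.

The quantity (1.1) is $O(n^{-1/2})$ under two-sided mixing conditions, which seldom hold outside compact spaces (Del Moral and Guionnet (2001); Künsch (2005)). Lei and Bickel (2013) treated the non-compact model

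$$X_i=a(X_{i-1})+U_i,\qquad Y_i=b(X_i)+V_i, \tag{1.2}$$

with $a$ Lipschitz, $b$ bi-Lipschitz, $U_i$ heavy-tailed, and $V_i$ much lighter-tailed. Their Theorem 5 states that

$$\sup_s e_s\le c\,t\,n^{-1/2}+2P(|U_1|>t)\qquad\text{for all }t>0. \tag{1.3}$$

Suppose that $d=1$ and that the densities of $U_1$ and $V_1$ decay like $|x|^{-1-\alpha}$ and $|x|^{-1-\beta}$. Their hypotheses then require $\beta>2\alpha+2$, and (1.3) gives the rate $n^{-\alpha/(2+2\alpha)}$. This exponent tends to zero with $\alpha$.

We sharpen both the rate and the hypotheses. First, under the conditions of Lei and Bickel,

$$\sup_s e_s\le Cn^{-1/2},$$

however heavy the tail of $U_1$ is (Corollary 7). Second, for model (1.2) in $\mathbb R^d$ with noise densities of order $(1+|x|)^{-d-\alpha}$ and $(1+|x|)^{-d-\beta}$, we find the threshold for convergence and the exact rate (Theorem 8). If $\beta\ge\alpha$ and $X_0$ has a moment of order greater than $d$, then $\sup_se_s\le Cr_n$, where

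$$r_n=\begin{cases}n^{-1/2},&2\alpha+\beta>d,\\ n^{-1/2}\log(n+1),&2\alpha+\beta=d,\\ n^{-(\alpha+\beta)/(d+\beta)},&2\alpha+\beta<d.\end{cases} \tag{1.4}$$

If $a$ is also bi-Lipschitz, then $e_s\ge cr_n$ for every $s\ge4$ and all large $n$. The condition $\beta\ge\alpha$ cannot be weakened over this class of models: if $\beta<\alpha$ and $a$ is expanding, then $e_s\to2$ for every $n$.

The proof of (1.3) fixes the observations and bounds the normalizing constant of Bayes' formula from below. The tail term is the cost of that lower bound. We average over the observations first, which cancels the normalizing constant. The difficulty is then that the data follow the predictive law of the exact filter, and not that of the algorithm. We deal with this by comparing the algorithm with a version that generates its own data, one step at a time. The outcome is an oracle inequality (Theorem 5). Under a one-sided minorization, and once the one-step sampling error is small, $e_s$ is bounded by a discounted sum of the errors made in sampling from the *exact* filter.

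Among earlier results for non-compact spaces, Le Gland and Oudjane (2003) and Heine and Crisan (2008) prove uniform convergence of truncated particle filters, and van Handel (2009) proves consistency of time averages without a rate. Whiteley (2013) and Douc, Moulines, and Olsson (2014) control the asymptotic variance uniformly in time, which does not bound (1.1) at a fixed $n$. Del Moral and Gerber (2026) bound the Kolmogorov error of the bootstrap filter with high probability up to a horizon $T$. Their bound grows logarithmically with $T$, and their compatibility condition holds for model-generated data only over finite horizons. Del Moral, Gerber, and Jasra (2026) obtain the time-uniform rate $n^{-1/2}$ for time-homogeneous Feynman–Kac models under Lyapunov and ground state conditions, a setting that excludes filters driven by random data. To our knowledge, (1.3) has remained the best bound on (1.1) in its setting, and neither the rates (1.4) nor the threshold $\beta=\alpha$ has appeared before.

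Several of our tools are known. Exponential forgetting under the conditions of Lei and Bickel is due to Douc, Moulines, and Ritov (2009). Our version under a weaker condition combines the splitting of Nummelin (1978) with the relative entropy argument of Boyen and Koller (1998); see also Clark, Ocone, and Coumarbatch (1999) and Park and Tu (2026). The identity we use for self-generated data is a form of the unbiasedness of unnormalized particle estimates (Del Moral (2004)), which also underlies the construction of Andrieu, Doucet, and Holenstein (2010).

Section 2 sets up the notation. Section 3 develops the oracle inequality, and Section 4 gives the results for model (1.2). Section 5 discusses what remains open. The proofs are in Section 6.

## 2 Preliminaries on filtering

We assume throughout that $g>0$ and that $\sup_xg(y;x)<\infty$ for each $y$. We identify a density with the measure it defines, and write $g_i=g(Y_i;\cdot)$ and $\mu(f)=\int f\,d\mu$.

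### 2.1 The exact and the Monte Carlo recursions

For a probability measure $\mu$ and a positive bounded function $h$, put

$$Q\mu=\int q(x,\cdot)\,\mu(dx),\qquad \hat Q\mu=\frac1n\sum_{l=1}^nq(\xi^l,\cdot),\qquad B(\mu,h)=\frac{h\mu}{\mu(h)},$$

where $\xi^1,\dots,\xi^n$ are fresh independent draws from $\mu$. Starting from $\pi_0=\hat\pi_0=p_0$, the two filters are defined by

$$\pi_i=B(Q\pi_{i-1},g_i),\qquad \hat p_i=\hat Q\hat\pi_{i-1},\qquad \hat\pi_i=B(\hat p_i,g_i).$$

The draws from $\hat\pi_i$ are denoted by $\xi_i^l$. Let

$$G_y(x)=\int q(x,x')g(y;x')\,dx',\qquad M_y(x,dx')=\frac{q(x,x')g(y;x')\,dx'}{G_y(x)}.$$

Thus $G_y(x)$ is the density of $Y_i$ given $X_{i-1}=x$, and $M_y(x,\cdot)$ is the law of $X_i$ given $X_{i-1}=x$ and $Y_i=y$. One step of the exact filter is $F_y\mu=\int M_y(x,\cdot)\,B(\mu,G_y)(dx)$. One step of the algorithm is

$$\hat\pi_i=\frac{\sum_lG_{Y_i}(\xi_{i-1}^l)\,M_{Y_i}(\xi_{i-1}^l,\cdot)}{\sum_lG_{Y_i}(\xi_{i-1}^l)}. \tag{2.1}$$

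So the RMC filter is the fully adapted filter of Pitt and Shephard (1999).

### 2.2 Restarting the filters

It is convenient to index initial conditions by the law of $X_1$. For a probability measure $\mu$, let

$$\Phi_m\mu=F_{Y_m}\cdots F_{Y_2}B(\mu,g_1).$$

Let $P_\nu$ be the law of the model with $X_1\sim\nu$. Let $P_{\nu,\mu}$ be the joint law of that model and of the algorithm started from $\hat p_1=\mu$. A subscript $x$ stands for the point mass $\delta_x$.

The algorithm sees the states only through the observations. This gives the following *restart property*. Under $P_{\nu,\mu}$, given $Y_1^j$ and all draws up to those that define $\hat p_{j+1}$, the process from time $j+1$ on has law $P_{Q\Phi_j\nu,\,\hat p_{j+1}}$. The same holds for the original process, with $\pi_j$ in place of $\Phi_j\nu$, for all $j\ge0$.

Moreover, $P_{\nu,\mu}$ is linear in $\nu$. Hence, for any function $\Gamma\ge0$ of the observations and the draws,

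$$E_{\nu,\mu}\Gamma\le E_{\nu',\mu}\Gamma+\|\nu-\nu'\|\sup_xE_{x,\mu}\Gamma. \tag{2.2}$$

## 3 An oracle inequality for recursive Monte Carlo filters

In this section and in Section 6.1, $C$ denotes a constant that depends only on the number $\kappa$ in condition (A) below.

### 3.1 The single-step sampling error

The error of one Monte Carlo prediction from $\mu$ is

$$\psi_n(\mu)=E\|\hat Q\mu-Q\mu\|.$$

This functional is Lipschitz, and it is concave up to a universal factor.

**Lemma 1.** (a) *For all probability measures $\mu$ and $\nu$,*

$$E\|\hat Q\mu-Q\nu\|\le\psi_n(\nu)+\|\mu-\nu\|,\qquad \psi_n(\mu)\le\psi_n(\nu)+2\|\mu-\nu\|.$$

(b) *If $\boldsymbol\mu$ is a random probability measure with mean $\bar\mu$, then $E\psi_n(\boldsymbol\mu)\le7\psi_n(\bar\mu)$.*

We measure the worst average sampling error after one observation by

$$\Delta_n=n^{-1/2}+\sup_\nu E_\nu\psi_n(\Phi_1\nu).$$

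Conditioning on $Y_1^{j-1}$ shows that

$$E_\nu\psi_n(\Phi_j\nu)\le\Delta_n\qquad\text{for all }\nu\text{ and all }j\ge1. \tag{3.1}$$

### 3.2 A time-uniform result under a one-sided minorization

Our structural assumption is the following.

**(A)** There are $\kappa\in(0,1)$ and a probability kernel $y\mapsto\lambda_y$ such that $M_y(x,\cdot)\ge\kappa\lambda_y$ for all $x$ and $y$.

The chain $(X_i)$ need not be recurrent. Put $\rho=(1-\kappa)^{1/2}$. The first step concerns the exact filter only.

**Lemma 2.** *Under (A), for all $m\ge1$ and all $\nu,\mu,\mu'$,*

$$E_\nu\|\Phi_m\mu-\Phi_m\mu'\|\le C\rho^m, \tag{3.2}$$

$$E_\nu\|\Phi_m\nu-\Phi_m\mu\|\le\min(2,C\rho^m)\,\|\nu-\mu\|. \tag{3.3}$$

The second step shows that the algorithm recovers from any initial condition. The bound is rough, but we use it only over a bounded number of steps.

**Lemma 3.** *Under (A),*

$$u_m:=\sup_{\nu,\mu,\mu'}E_{\nu,\mu}\|\hat\pi_m-\Phi_m\mu'\|\le C\rho^m+C2^m\Delta_n .$$

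The third step turns this into a contraction whose remainder involves only the exact filter.

**Lemma 4.** *Under (A), for all $m\ge1$ and all $\nu,\mu$,*

$$E_{\nu,\mu}\|\hat\pi_m-\Phi_m\nu\|\le\gamma_m\|\nu-\mu\|+28\sum_{j=1}^{m-1}E_\nu\psi_n(\Phi_j\nu),$$

*where $\gamma_m=Cm(\rho^m+2^m\Delta_n)$.*

**Theorem 5.** *Assume (A). There are $\varepsilon>0$, $\theta\in(0,1)$, and $C<\infty$, depending only on $\kappa$, such that if $\Delta_n\le\varepsilon$, then for every $p_0$ and every $s\ge1$,*

$$e_s\le C\sum_{j=0}^{s-1}\theta^{s-j}E\psi_n(\pi_j). \tag{3.4}$$

*Proof.* Write $\epsilon_j=E\psi_n(\pi_j)$. Lemma 1(a) gives $E\|\hat p_{t+1}-Q\pi_t\|\le e_t+\epsilon_t$. By the restart property and Lemma 4,

$$e_{t+k}\le\gamma_k(e_t+\epsilon_t)+28\sum_{j=1}^{k-1}\epsilon_{t+j},\qquad t\ge0,\ k\ge1.$$

Choose $m$, and then $\varepsilon$, so that $\gamma_m\le1/2$ whenever $\Delta_n\le\varepsilon$. For $s>m$ we obtain

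$$e_s\le\tfrac12e_{s-m}+28\sum_{j=s-m}^{s-1}\epsilon_j.$$

For $s\le m$, taking $t=0$ and using $e_0=0$ gives $e_s\le C\sum_{j<s}\epsilon_j$. Iteration yields (3.4) with $\theta=2^{-1/m}$. □

The right side of (3.4) does not involve the particle system, and $\Delta_n$ enters only through the requirement $\Delta_n\le\varepsilon$. Exact rates can therefore be found by studying the tails of $\pi_j$.

## 4 The autoregressive model

Consider (1.2) in $\mathbb R^d$. The sequences $(U_i)$ and $(V_i)$ are i.i.d. with densities $p_U$ and $p_V$, and they are independent of each other and of $X_0$. We use the following conditions, in which $a_+,b_\pm,K$ are positive constants.

**(H1)** For all $x$ and $x'$, $|a(x)-a(x')|\le a_+|x-x'|$. The map $b$ is a bijection of $\mathbb R^d$, and $b_-|x-x'|\le|b(x)-b(x')|\le b_+|x-x'|$.

**(H2)** The density $p_U$ is positive, and $p_U(u+w)\le Kp_U(u)$ for all $u$ and all $|w|\le1$.

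**(H3)** The density $p_V$ is bounded, and it is bounded away from zero on bounded sets. The envelope $\bar p_V(w)=\sup\{p_V(v):|v|\ge b_-|w|\}$ satisfies $p_U*\bar p_V\le Kp_U$.

Condition (H2) excludes tails lighter than exponential. Condition (H3) says that adding the observation noise does not make the tail of the state noise heavier. With $I_k=k+[0,1)^d$, define

$$\Psi_n(\mu)=\sum_{k\in\mathbb Z^d}\min\Big\{\mu(I_k),\sqrt{\mu(I_k)/n}\Big\}.$$

**Theorem 6.** *Under (H1)–(H3), there are $C<\infty$ and $\theta\in(0,1)$, not depending on $p_0$, such that*

$$e_s\le C\Psi_n(p_V)+C\theta^s\Psi_n(p_0)\qquad\text{for all }n,s\ge1.$$

*In particular, $\sup_se_s\to0$ as $n\to\infty$ for every $p_0$. If $V_1$ and $X_0$ have finite moments of some order greater than $d$, then $\sup_se_s=O(n^{-1/2})$.*

For comparison we recall the conditions of Lei and Bickel (2013), who take $d=1$ and positive continuous noise densities.

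- (C1) The map $a$ is Lipschitz, and $b$ is differentiable with $0<b_-\le|b'|\le b_+$.
- (C2) The density $p_U$ is bounded, even, and non-increasing on $[0,\infty)$. For some $c_0>0$, $p_U(u+u')\ge c_0\,p_U(u)p_U(u')$ for all $u,u'\ge0$.
- (C3) The density $p_V$ is even and non-increasing on $[0,\infty)$, and $\int p_U(cv)^{-2}p_V(v)\,dv<\infty$ for all $c>0$.
- (C4) $\int p_U(b_-x/a_+)^{-1}p_0(x)\,dx<\infty$.

**Corollary 7.** *Under (C1)–(C4), $\sup_se_s\le Cn^{-1/2}$. This remains true if the exponent $-2$ in (C3) is replaced by $-1$.*

Our main result concerns power-law noise. Write $\omega_\alpha(x)=(1+|x|)^{-d-\alpha}$. The notation $f\asymp h$ means that $f/h$ lies between two positive constants everywhere.

**Theorem 8.** *Assume (H1), $p_U\asymp\omega_\alpha$, and $p_V\asymp\omega_\beta$, with $\alpha,\beta>0$. Let $r_n$ be given by (1.4).*

(a) *If $\beta\ge\alpha$ and $E|X_0|^\gamma<\infty$ for some $\gamma>d$, then there is $C<\infty$ such that*

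$$\sup_{s\ge1}e_s\le Cr_n\qquad\text{for all }n\ge1.$$

(b) *If $\beta\ge\alpha$ and $a$ is a bi-Lipschitz bijection, then there are $c>0$ and $n_0$ such that, for every $p_0$,*

$$\inf_{s\ge4}e_s\ge cr_n\qquad\text{for all }n\ge n_0.$$

(c) *If $\beta<\alpha$ and $|a(x)-a(x')|\ge a_-|x-x'|$ for all $x,x'$, with $a_->1$, then for every $n$ and every $p_0$,*

$$\lim_{s\to\infty}e_s=2.$$

Some non-degeneracy of $a$ is needed in (b), since the algorithm is exact when $a$ is constant.

The exponent in (1.4) has a simple heuristic explanation. A jump of the state of size $r$ has probability about $r^{-\alpha}$. After such a jump the prediction is nearly flat on the scale $r$, so the filter inherits the tail of the observation noise up to that distance. It then spreads a mass of about $r^{-\beta}$ over about $r^d$ unit cells. A sample of size $n$ fails to resolve this mass once $r^{d+\beta}$ exceeds $n$, and at that point $r^{-\alpha-\beta}=n^{-(\alpha+\beta)/(d+\beta)}$.

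**Example 9.** Let $d=1$, and let $X_0$ and $V_i$ be Gaussian. If $U_i$ is Cauchy, (1.3) gives the rate $n^{-1/4}$. If $U_i$ is Laplace, it gives $n^{-1/2}\log n$. Corollary 7 gives $n^{-1/2}$ in both cases.

**Example 10.** Let both noises be multivariate Cauchy, so that $\alpha=\beta=1$ and (C3) fails. Let $a$ and $b$ be bi-Lipschitz bijections, and let $X_0$ be Gaussian. The exact order of $\sup_se_s$ is $n^{-1/2}$ for $d\le2$, $n^{-1/2}\log n$ for $d=3$, and $n^{-2/(d+1)}$ for $d\ge4$.

## 5 Final remarks

The tail term in (1.3) does not reflect the behavior of the algorithm. Heavy tails do slow it down, but for power laws with $\beta\ge\alpha$ this happens only when $2\alpha+\beta\le d$. For an expanding state map, convergence is lost altogether once the observation noise has the heavier power-law tail. A distant cloud of particles then treats every observation as an outlier and never returns.

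Our bounds average over data from the model, as (1.3) does, and they are not statements about every observation sequence. We have not treated Gaussian state noise, for which (H2) fails. We have also left open the case $\beta<\alpha$ with a state map that is not expanding. Both cases appear to call for a version of Theorem 5 in which (A) is replaced by a local minorization and a drift condition.

## 6 Proofs

### 6.1 Proofs of Section 3

*Proof of Lemma 1.* (a) Couple the draws from $\mu$ and $\nu$ so that each pair differs with probability $\|\mu-\nu\|/2$. Then $E\|\hat Q\mu-\hat Q\nu\|\le\|\mu-\nu\|$. Both claims follow from the triangle inequality and $\|Q\mu-Q\nu\|\le\|\mu-\nu\|$.

(b) Fix $x'$ with $Q\bar\mu(x')<\infty$, and let $f=q(\cdot,x')-Q\bar\mu(x')$. For independent draws $\xi^l$ from $\mu$, set $J(\mu)=E(\sum_lf(\xi^l)^2)^{1/2}$. The formula $\sqrt z=(4\pi)^{-1/2}\int_0^\infty(1-e^{-tz})t^{-3/2}dt$ gives

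$$J(\mu)=(4\pi)^{-1/2}\int_0^\infty\big\{1-\mu(e^{-tf^2})^n\big\}\,t^{-3/2}\,dt.$$

Hence $EJ(\boldsymbol\mu)\le J(\bar\mu)$ by Jensen's inequality.

Let $\sigma_l$ be independent random signs. For any $\mu$ with $\mu(|f|)<\infty$, symmetrization gives

$$nE|\hat Q\mu(x')-Q\mu(x')|\le2E\Big|\sum_l\sigma_lf(\xi^l)\Big|\le2J(\mu).$$

Under $\bar\mu$ the function $f$ is centered. Khintchine's inequality and desymmetrization therefore give

$$J(\bar\mu)\le\sqrt3\,E\Big|\sum_l\sigma_lf(\xi^l)\Big|\le2\sqrt3\,nE|\hat Q\bar\mu(x')-Q\bar\mu(x')|.$$

Combine the three inequalities, integrate over $x'$, and use $4\sqrt3<7$. □

The next two proofs use a splitting of the chain. By (A), $M_y(x,\cdot)=\kappa\lambda_y+(1-\kappa)N_y(x,\cdot)$ for a Markov kernel $N_y$. For $j\ge2$ we generate the model as follows. Draw $Y_j$ from the density $y\mapsto G_y(X_{j-1})$, and toss an independent coin with success probability $\kappa$. Draw $X_j$ from $\lambda_{Y_j}$ on a success, and from $N_{Y_j}(X_{j-1},\cdot)$ otherwise.

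Let $\tau\ge2$ be the time of the first success. Then $P(\tau=j)=\kappa\rho^{2(j-2)}$. Given $\tau=j$, $Y_1^j$, and the draws up to those that define $\hat p_{j+1}$, the state $X_j$ has law $\lambda_{Y_j}$, and the model continues as usual. Also, by (A) and (2.1),

$$\Phi_j\mu\ge\kappa\lambda_{Y_j}\quad\text{and}\quad\hat\pi_j\ge\kappa\lambda_{Y_j},\qquad j\ge2. \tag{6.1}$$

*Proof of Lemma 2.* Let $\mathrm{KL}$ denote relative entropy. We have

$$F_y\mu=\kappa\lambda_y+(1-\kappa)\int N_y(x,\cdot)\,B(\mu,G_y)(dx).$$

Convexity, the data processing inequality, and the chain rule give

$$\begin{aligned}\int\mu(G_y)\,\mathrm{KL}(F_y\mu\mid F_y\mu')\,dy&\le(1-\kappa)\int\mu(G_y)\,\mathrm{KL}\big(B(\mu,G_y)\mid B(\mu',G_y)\big)\,dy\\&\le\rho^2\,\mathrm{KL}(\mu\mid\mu').\end{aligned}$$

By (6.1), $\mathrm{KL}(\lambda_{Y_j}\mid\Phi_j\mu)\le\log(1/\kappa)$. Iterating the last display and applying Pinsker's inequality, we get for $2\le j\le m$

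$$E_\nu\big[\|F_{Y_m}\cdots F_{Y_{j+1}}\lambda_{Y_j}-\Phi_m\mu\|\ \big|\ \tau=j,\,Y_1^j\big]\le\sqrt{2\log(1/\kappa)}\,\rho^{m-j}.$$

The same bound holds for $\mu'$. Therefore

$$E_\nu\|\Phi_m\mu-\Phi_m\mu'\|\le2P(\tau>m)+C\sum_{j=2}^m\rho^{2(j-2)}\rho^{m-j}\le C\rho^m,$$

which is (3.2).

Let $\ell_\nu$ be the density of $Y_1^m$ under $P_\nu$. Both $\ell_\nu$ and $\ell_\nu\Phi_m\nu$ are linear in $\nu$, so

$$\ell_\nu\,(\Phi_m\nu-\Phi_m\mu)=\int\ell_x\,(\Phi_m\delta_x-\Phi_m\mu)\,(\nu-\mu)(dx).$$

Indeed, the integral against $\mu$ vanishes. Taking norms and integrating over the observations gives

$$E_\nu\|\Phi_m\nu-\Phi_m\mu\|\le\|\nu-\mu\|\sup_xE_x\|\Phi_m\delta_x-\Phi_m\mu\|.$$

The supremum is at most $2$, and it is at most $C\rho^m$ by (3.2). □

*Proof of Lemma 3.* Define

$$w_m(\mu)=E_{\mu,\mu}\|\hat\pi_m-\Phi_m\mu\|,\qquad v_m=\sup_\mu w_m(\mu).$$

Then $v_1=0$. By Lemma 1(a) and (3.1), $E_{\mu,\mu}\|\hat p_{m+1}-Q\Phi_m\mu\|\le v_m+\Delta_n$. The restart property and (3.3) for one step give $v_{m+1}\le2(v_m+\Delta_n)$. Thus $v_m\le2^m\Delta_n$.

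Now work under $P_{\nu,\mu}$. Fix $2\le j<m$, and write $\lambda=\lambda_{Y_j}$, $p=\hat p_{j+1}$, and $k=m-j$. Given $\tau=j$ and the observations and draws up to time $j$, the future has law $P_{Q\lambda,p}$. By (3.2), the conditional mean of $\|\hat\pi_m-\Phi_m\mu'\|$ is at most

$$C\rho^k+E_{Q\lambda,p}\|\hat\pi_k-\Phi_kp\|\le C\rho^k+\kappa^{-1}\big\{v_k+2\|(\kappa Q\lambda-p)_+\|\big\}. \tag{6.2}$$

The inequality uses $\kappa Q\lambda\le p+(\kappa Q\lambda-p)_+$ and the linearity of $P_{\nu,p}$ in $\nu$.

By (6.1), the draws from $\hat\pi_j$ can be realized so that

$$p\ge\frac1n\sum_lJ_l\,q(\zeta^l,\cdot),$$

where the $J_l$ are Bernoulli($\kappa$), the $\zeta^l$ have law $\lambda$, and all are independent given the past. Deleting independent centered terms from a sum does not increase its expected norm. Averaging over these draws, we therefore get

$$E\|(\kappa Q\lambda-p)_+\|\le E\Big\|\frac1n\sum_lJ_l\{q(\zeta^l,\cdot)-Q\lambda\}\Big\|+E\Big|\frac1n\sum_lJ_l-\kappa\Big|\le\psi_n(\lambda)+n^{-1/2}.$$

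By (6.1) again, $\Phi_j\nu$ is the mean of a random measure that equals $\lambda$ with probability at least $\kappa$. Lemma 1(b) gives $\kappa\psi_n(\lambda)\le7\psi_n(\Phi_j\nu)$, and so $E_\nu\psi_n(\lambda_{Y_j})\le7\Delta_n/\kappa$ by (3.1). Summing (6.2) over the values of $\tau$ gives

$$u_m\le2P(\tau\ge m)+\sum_{j=2}^{m-1}\Big[P(\tau=j)\big(C\rho^{m-j}+C2^m\Delta_n\big)+C\Delta_n\Big]\le C\rho^m+C2^m\Delta_n.\qquad\square$$

*Proof of Lemma 4.* Apply (3.3) to $\|\Phi_m\nu-\Phi_m\mu\|$, and apply (2.2) with $\nu'=\mu$ to $\|\hat\pi_m-\Phi_m\mu\|$. This gives

$$E_{\nu,\mu}\|\hat\pi_m-\Phi_m\nu\|\le w_m(\mu)+c_m\|\nu-\mu\|, \tag{6.3}$$

where $c_m=\min(2,C\rho^m)+u_m$. By Lemma 3,

$$c_m\le\min(4,\ C\rho^m+C2^m\Delta_n). \tag{6.4}$$

It remains to bound $w_m(\mu)$.

Under $P_{\mu,\mu}$ we have $\hat\pi_1=\Phi_1\mu$. Restart after one step and apply (6.3) to the pair $(Q\hat\pi_1,\hat p_2)$. For $m\ge2$ this gives

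$$w_m(\mu)\le E_{\mu,\mu}\big[w_{m-1}(\hat p_2)+c_{m-1}\psi_n(\hat\pi_1)\big]. \tag{6.5}$$

Let $\tilde P_\mu$ be the law of the algorithm that starts from $\hat p_1=\mu$ and generates its own data: given the past, $Y_j$ has density $y\mapsto\hat p_j(g(y;\cdot))$. Under $\tilde P_\mu$ the sequence $(\hat p_j)$ is a Markov chain. The pair $(Y_1,\hat p_2)$ has the same law under $\tilde P_\mu$ as under $P_{\mu,\mu}$. Since $w_1=0$, iterating (6.5) yields

$$w_m(\mu)\le\sum_{j=1}^{m-1}c_{m-j}\,\tilde E_\mu\psi_n(\hat\pi_j). \tag{6.6}$$

We claim that $Y_1^j$ has the same law under $\tilde P_\mu$ and $P_\mu$, and that $\tilde E_\mu[\hat\pi_j\mid Y_1^j]=\Phi_j\mu$. This is clear for $j=1$. If it holds for $j$, then $\tilde E_\mu[\hat p_{j+1}\mid Y_1^j]=Q\Phi_j\mu$. For a bounded function $f$, the density of $Y_{j+1}$ cancels the normalizing constant of $\hat\pi_{j+1}$, so

$$\begin{aligned}\tilde E_\mu\int f(Y_1^{j+1},x)\,\hat\pi_{j+1}(dx)&=\tilde E_\mu\iint f(Y_1^j,y,x)\,g(y;x)\,\hat p_{j+1}(dx)\,dy\\&=E_\mu f(Y_1^{j+1},X_{j+1}).\end{aligned}$$

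This proves the claim by induction. Lemma 1(b), applied given $Y_1^j$, now shows that

$$\tilde E_\mu\psi_n(\hat\pi_j)\le7E_\mu\psi_n(\Phi_j\mu). \tag{6.7}$$

Finally we replace $\mu$ by $\nu$ on the right side of (6.7). By Lemma 1(a), (3.1), and (3.2), we have $E_x\psi_n(\Phi_j\nu)\le\Delta_n+C\rho^j$ for all $x$. Using Lemma 1(a) and (3.3), and then (2.2), we obtain

$$\begin{aligned}E_\mu\psi_n(\Phi_j\mu)&\le E_\mu\psi_n(\Phi_j\nu)+C\rho^j\|\nu-\mu\|\\&\le E_\nu\psi_n(\Phi_j\nu)+C(\rho^j+\Delta_n)\|\nu-\mu\|.\end{aligned} \tag{6.8}$$

By (6.4), $c_{m-j}\le4$ and $c_{m-j}(\rho^j+\Delta_n)\le C(\rho^m+2^m\Delta_n)$. Substituting (6.6)–(6.8) into (6.3) proves the lemma. □

### 6.2 Proofs of Theorem 6 and Corollary 7

From now on, $c$ and $C$ are positive constants that may depend on the model, but not on $n$ or on time. We write $\mathbb B(x,r)$ for the closed ball, and put

$$Z_j=b^{-1}(Y_j),\qquad W_j=Z_j-X_j.$$

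By (H1), $|W_j|\le|V_j|/b_-$.

**Lemma 11.** *Assume (H1)–(H3).*

(a) *Condition (A) holds with $\lambda_y$ uniform on $\mathbb B(z,1)$, where $z=b^{-1}(y)$. Moreover, $G_y(x)\asymp p_U(z-a(x))$.*

(b) *Let $(A_k)$ be a countable measurable partition of $\mathbb R^d$ into sets of diameter at most $D$. There is a constant $C_D$, depending on the partition only through $D$, such that for all $\mu$,*

$$\psi_n(\mu)\le C_D\sum_k\min\Big\{\mu(A_k),\sqrt{\mu(A_k)/n}\Big\}.$$

*Proof.* (a) We have $g(y;x')=p_V(b(z)-b(x'))\le\bar p_V(z-x')$. Hence $G_y(x)\le Kp_U(z-a(x))$ by (H3). For $|x'-z|\le1$, (H2) gives

$$q(x,x')g(y;x')\ge K^{-1}p_U(z-a(x))\inf_{|v|\le b_+}p_V(v).$$

Both assertions follow.

(b) Pick $x_k\in A_k$. By (H1) and (H2), $q(x,x')\le C_Dq(x_k,x')$ for all $x\in A_k$ and all $x'$. Consider the centered empirical mean of the function $1_{A_k}q(\cdot,x')$. Bounding its expected absolute value by either a first or a second moment gives at most

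$$C_D\,q(x_k,x')\min\Big\{2\mu(A_k),\sqrt{\mu(A_k)/n}\Big\}.$$

Sum over $k$ and integrate over $x'$. □

*Proof of Theorem 6.* Apply Lemma 11(b) to $\Phi_1\nu$, with the partition $A_k=\{x:Y_1-b(x)\in I_k\}$. These sets have diameter at most $\sqrt d/b_-$, and

$$(\Phi_1\nu)(A_k)=P_\nu(V_1\in I_k\mid Y_1).$$

The function $t\mapsto\min(t,\sqrt{t/n})$ is concave, so $E_\nu\psi_n(\Phi_1\nu)\le C\Psi_n(p_V)$ for every $\nu$. The same function is at least $t/\sqrt n$ on $[0,1]$, so $\Psi_n(p_V)\ge n^{-1/2}$. Therefore

$$\Delta_n\le C\Psi_n(p_V). \tag{6.9}$$

If $\Delta_n>\varepsilon$, the stated bound follows from (6.9) and $e_s\le2$. Otherwise Theorem 5 applies, with $\psi_n(p_0)\le C\Psi_n(p_0)$ and $E\psi_n(\pi_j)\le\Delta_n$ for $j\ge1$.

Dominated convergence shows that $\Psi_n(\mu)\to0$ for every $\mu$. For any positive weights $h_k$, the Cauchy–Schwarz inequality gives

$$\sqrt n\,\Psi_n(\mu)\le\Big(\sum_k\mu(I_k)/h_k\Big)^{1/2}\Big(\sum_kh_k\Big)^{1/2}. \tag{6.10}$$

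The choice $h_k=(1+|k|)^{-\gamma}$ with $\gamma>d$ proves the last assertion. □

*Proof of Corollary 7.* Since $p_U$ is bounded, (C3) implies its version with exponent $-1$. We assume only that version. Condition (C1) implies (H1). By (C2), for all real $u$ and $w$,

$$p_U(u)\ge p_U(|u-w|+|w|)\ge c_0\,p_U(u-w)\,p_U(w).$$

This implies (H2). It also gives

$$p_U*\bar p_V(u)\le c_0^{-1}p_U(u)\int\frac{p_V(b_-w)}{p_U(w)}\,dw,$$

so (H3) holds.

Both $\mu=p_V$ and $\mu=p_0$ satisfy $\int p_U(cx)^{-1}\mu(dx)<\infty$ for some $c>0$. By (H2), the two sums in (6.10) are then finite for $h_k=p_U(ck)$. Theorem 6 completes the proof. □

### 6.3 Proof of Theorem 8

For $\beta\ge\alpha$, splitting the convolution integral at $|w|=|u|/2$ gives

$$\omega_\alpha*\omega_\beta\le C\omega_\alpha. \tag{6.11}$$

So (H2) and (H3) hold in parts (a) and (b). In all three parts,

$$q(x,x')\asymp\omega_\alpha(x'-a(x)),\qquad g_j(x)\asymp\omega_\beta(x-Z_j).$$

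**Part I: the upper bound.** If $\beta>d$, then $V_1$ has a moment of order greater than $d$, and Theorem 6 applies. Assume therefore that $\alpha\le\beta\le d$. By (6.9), $\Delta_n\le\varepsilon$ for all but finitely many $n$, and these can be absorbed in $C$. Also, $\psi_n(p_0)\le Cn^{-1/2}$ by (6.10). By Theorem 5 and Lemma 11(b), it suffices to prove that

$$E\Psi_n(\pi_j)\le Cr_n\qquad\text{uniformly in }j\ge1. \tag{6.12}$$

Set $Z_0=0$ and $W_0=-X_0$, and define

$$T=X_j-a(Z_{j-1}),\qquad R=Z_j-a(Z_{j-1})=T+W_j.$$

Since $|T|\le|U_j|+a_+|W_{j-1}|$, both $P(|T|>t)$ and $P(|R|>t)$ are at most $Ct^{-\alpha}$ for $t\ge1$. For $r\ge1$, let $m_r$ be the mass that $\pi_j$ puts at distance greater than $r$ from both $Z_j$ and $a(Z_{j-1})$. That is,

$$m_r=P\big(|W_j|>r,\ |T|>r\ \big|\ Y_1^j\big).$$

Condition on $(X_0,\dots,X_j,Y_1^{j-1})$, which determines $T$ and is independent of $V_j$. The event $|W_j|>r$ forces $|V_j|>b_-r$. The event $|R|\le t$ confines $V_j$ to a ball of radius $b_+t$. Since $R$ is a function of $Y_1^j$, it follows that

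$$Em_r\le Cr^{-\alpha-\beta},\qquad E\big[m_r;\,|R|\le t\big]\le Ct^dr^{-d-\alpha-\beta}. \tag{6.13}$$

Let $r$ be a power of $2$. Apply the Cauchy–Schwarz inequality on each of the events $\{|R|\le1\}$, $\{t/2<|R|\le t\}$ for $t=2,4,\dots,r$, and $\{|R|>r\}$. By (6.13),

$$E\sqrt{m_r}\le C\sum_{t=1,2,4,\dots,r}\big(t^{d-\alpha}r^{-d-\alpha-\beta}\big)^{1/2}+Cr^{-\alpha-\beta/2}\le Cr^{-\alpha-\beta/2}L_r.$$

Here $L_r=1$ if $\alpha<d$, and $L_r=\log(2r)$ if $\alpha=\beta=d$.

Let $r_*$ be the largest power of $2$ not exceeding $n^{1/(d+\beta)}$. Group the cubes $I_k$ by their distance from the set $\{Z_j,a(Z_{j-1})\}$.

- The cubes at distance at most $1$ contribute at most $Cn^{-1/2}$ to $\Psi_n(\pi_j)$.
- There are at most $Cr^d$ cubes at a distance in $(r,2r]$, and their total mass is at most $m_r$. They contribute at most $C(r^dm_r/n)^{1/2}$.
- The cubes at distance greater than $r_*$ contribute at most $m_{r_*}$.

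Summing over the powers $r$ of $2$ below $r_*$, we obtain

$$E\Psi_n(\pi_j)\le Cn^{-1/2}\Big(1+\sum_{r<r_*}r^{(d-2\alpha-\beta)/2}L_r\Big)+Cr_*^{-\alpha-\beta}.$$

In each of the three cases of (1.4), the right side is at most $Cr_n$. The factor $L_r$ is harmless, since it occurs only when the exponent in the sum is $-d$. This proves (6.12) and part (a).

**Part II: the lower bound.** Let $a_->0$ be a lower Lipschitz constant of $a$. Fix $s\ge4$ and a unit vector $e$, and put

$$x_1=a(Z_{s-2}),\qquad x_2=Z_{s-1},\qquad x_3=a^{-1}(Z_s).$$

Let $\mathcal E_r$ be the event that $|Z_{s-2}-a(Z_{s-3})|\le2+a_+$ and that the three pairwise distances between $x_1,x_2,x_3$ lie in $[2r,8r]$. We show that there are constants $r_0$, $n_0$, and $c$ such that, for $n\ge n_0$ and $r_0\le r\le n^{1/(d+\beta)}$,

$$P(\mathcal E_r)\ge cr^{-2\alpha}, \tag{6.14}$$

$$E\big[\|\hat\pi_s-\pi_s\|\ \big|\ Y_1^s\big]\ge cn^{-1/2}r^{\alpha+(d-\beta)/2}\qquad\text{on }\mathcal E_r. \tag{6.15}$$

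The events $\mathcal E_r$ are disjoint as $r$ runs over the powers of $8$. Summing over those in the stated range gives

$$e_s\ge cn^{-1/2}\sum_rr^{(d-2\alpha-\beta)/2}.$$

For large $n$ this is at least $cr_n$, which is part (b).

*Step 1: the probability of $\mathcal E_r$.* For large $r$, the event $\mathcal E_r$ occurs if $|V_j|\le b_-$ for $s-3\le j\le s$, if $|U_{s-2}|\le1$, and if

$$X_{s-1}\in\mathbb B(x_1+3re,\ r/2),\qquad X_s\in\mathbb B\big(a(x_1-3re),\ a_-r/2\big).$$

Indeed, $x_2$ and $x_3$ are then within distance $r$ of $x_1+3re$ and $x_1-3re$, respectively. Given the earlier requirements, each of the two displayed ones asks the corresponding $U_j$ to lie in a ball of radius $cr$ inside $\mathbb B(0,Cr)$. Each therefore has conditional probability at least $cr^{-\alpha}$. This proves (6.14).

*Step 2: the shape of $\hat\pi_{s-1}$.* Fix observations in $\mathcal E_r$. In Steps 2 and 3, probabilities refer to the simulation only. Write $G=G_{Y_s}$, so that $G\asymp\omega_\alpha(\cdot-x_3)$ by Lemma 11(a). We show that, with probability at least $1/2$,

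$$\hat\pi_{s-1}(G)\le Cr^{-d-\alpha},\qquad \hat\pi_{s-1}(x)\ge cr^{-d-\beta}\quad\text{for }x\in\mathbb B(x_3,r). \tag{6.16}$$

For $j\ge1$, let $S_j$ be the event that at least $\kappa n/2$ of the points $\xi_j^l$ lie in $\mathbb B(Z_j,1)$. By (2.1) and Lemma 11(a), $\hat\pi_j$ gives this ball mass at least $\kappa$. Chebyshev's inequality gives $P(S_j^c)\le4/(\kappa n)\le1/8$ for large $n$. On $S_j$ we have

$$\hat p_{j+1}\ge c\,\omega_\alpha(\cdot-a(Z_j)). \tag{6.17}$$

On $S_{s-3}$, (6.17) and the definition of $\mathcal E_r$ give $\hat p_{s-2}(g_{s-2})\ge c$. Since $q$ is bounded, $\hat\pi_{s-2}\le C\omega_\beta(\cdot-Z_{s-2})$. By (6.11) and the bi-Lipschitz property of $a$, it follows that on $S_{s-3}$,

$$E[\hat p_{s-1}\mid\hat\pi_{s-2}]=Q\hat\pi_{s-2}\le C\omega_\alpha(\cdot-x_1).$$

On this event, the conditional mean of $\hat p_{s-1}(g_{s-1})$ is at most $Cr^{-d-\alpha}$, by (6.11). The conditional mean of $\hat p_{s-1}(g_{s-1}G)$ is at most

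$$C\int\prod_{i=1}^3\omega_\alpha(x-x_i)\,dx\le Cr^{-2(d+\alpha)},$$

because every point is at distance at least $r$ from two of the $x_i$. By Markov's inequality, with probability at least $1/2$, both $S_{s-3}$ and $S_{s-2}$ occur and

$$\hat p_{s-1}(g_{s-1})\le Cr^{-d-\alpha},\qquad \hat p_{s-1}(g_{s-1}G)\le Cr^{-2(d+\alpha)}.$$

On $S_{s-2}$, (6.17) gives $\hat p_{s-1}\ge cr^{-d-\alpha}$ on $\mathbb B(x_2,1)\cup\mathbb B(x_3,r)$. In particular, $\hat p_{s-1}(g_{s-1})\ge cr^{-d-\alpha}$. Also, $g_{s-1}\ge cr^{-d-\beta}$ on $\mathbb B(x_3,r)$. Substituting these bounds into $\hat\pi_{s-1}=\hat p_{s-1}g_{s-1}/\hat p_{s-1}(g_{s-1})$ gives (6.16).

*Step 3: the fluctuation at time $s$.* Let $L$ be a large number, and put

$$D=\mathbb B(Z_s+Le,1),\qquad A_1=\mathbb B\big(a^{-1}(Z_s+Le),1\big),\qquad A_2=\mathbb B(x_3,1).$$

With constants that do not depend on $L$,

$$M_{Y_s}(x,D)\ge cL^{-d-\beta}\ \text{ on }A_1,\qquad M_{Y_s}(x,D)\le CL^{-2d-\alpha-\beta}\ \text{ on }A_2.$$

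Fix $L$, depending only on the model, so that the first bound is at least twice the second. Then $|M_{Y_s}(\cdot,D)-\pi_s(D)|\ge c$ throughout one of the two balls. Call this ball $A$, and define

$$h(x)=G(x)\{M_{Y_s}(x,D)-\pi_s(D)\}.$$

Since $G\ge c$ on $A$, there is a constant $c_1>0$ with $|h|\ge2c_1$ on $A$. If $r_0$ is large enough, then $A\subset\mathbb B(x_3,r)$, and $|h|\le G\le c_1$ on $\mathbb B(x_2,1)$. By (2.1),

$$\hat\pi_s(D)-\pi_s(D)=\frac{\sum_lh(\xi_{s-1}^l)}{\sum_lG(\xi_{s-1}^l)}. \tag{6.18}$$

Condition on a value of $\hat\pi_{s-1}$ that satisfies (6.16), and put $\Lambda=nr^{-d-\beta}\ge1$. Let $(\zeta^l)$ be an independent copy of the sample, and let $H_l=h(\xi_{s-1}^l)-h(\zeta^l)$. The $H_l$ are i.i.d. and symmetric, and

$$P(|H_l|\ge c_1)\ge\hat\pi_{s-1}(A)\,\hat\pi_{s-1}(\mathbb B(x_2,1))\ge cr^{-d-\beta}.$$

The number of indices $l$ with $|H_l|\ge c_1$ is thus binomial with mean at least $c\Lambda\ge c$. By the Paley–Zygmund inequality, $\sum_lH_l^2\ge c\Lambda$ with probability at least $c$. Given the values $|H_l|$, the same inequality for random signs shows that $|\sum_lH_l|\ge\frac12(\sum_lH_l^2)^{1/2}$ with probability at least $3/16$.

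Since $\sum_lH_l$ is the difference of two copies of the numerator in (6.18), that numerator exceeds $c\sqrt\Lambda$ in absolute value with probability at least some constant $c_2>0$. By (6.16) and Markov's inequality, the denominator is at most $Cnr^{-d-\alpha}$ outside an event of probability $c_2/2$. Hence, with probability at least $c_2/2$,

$$\|\hat\pi_s-\pi_s\|\ge\frac{c\sqrt\Lambda}{nr^{-d-\alpha}}=cn^{-1/2}r^{\alpha+(d-\beta)/2}.$$

Together with Step 2, this proves (6.15).

**Part III: divergence.** Let $\beta<\alpha$ and $a_->1$. Choose $\eta\in(0,1/3)$ such that $\chi:=a_-(1-3\eta)-\eta>1$.

Suppose that $t=|a(x)-b^{-1}(y)|\ge1$. Integration over $\mathbb B(a(x),1)$ gives $G_y(x)\ge ct^{-d-\beta}$. Outside $\mathbb B(a(x),\eta t)$ we have $q(x,\cdot)\le Ct^{-d-\alpha}$, and $\int g(y;x')\,dx'\le C$. Therefore

$$M_y\big(x,\ \mathbb B(a(x),\eta t)^c\big)\le Ct^{\beta-\alpha}. \tag{6.19}$$

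For $j\ge1$, define

$$D_j=\min_l|a(\xi_{j-1}^l)-X_j|.$$

Let $\mathcal H_j$ be generated by $X_0,\dots,X_j$, by $Y_1^{j-1}$, and by the draws up to time $j-1$. If $D_j\ge2$ and $|W_j|\le\eta D_j$, then every point $a(\xi_{j-1}^l)$ is at distance at least $(1-\eta)D_j$ from $Z_j$. By (2.1) and (6.19),

$$\hat\pi_j\big\{x:|x-Z_j|<(1-\eta)^2D_j\big\}\le CD_j^{\beta-\alpha}. \tag{6.20}$$

Suppose in addition that no $\xi_j^l$ falls in the set in (6.20), and that $|U_{j+1}|\le\eta D_j$. Then $|\xi_j^l-X_j|\ge(1-3\eta)D_j$ for all $l$, and so $D_{j+1}\ge\chi D_j$. With $\delta=\min(\beta,\alpha-\beta)>0$, a union bound gives

$$P(D_{j+1}<\chi D_j\mid\mathcal H_j)\le CnD_j^{-\delta}\qquad\text{on }\{D_j\ge2\}.$$

Choose $D^*\ge2$, depending on $n$, such that $Cn\sum_{k\ge0}(\chi^kD^*)^{-\delta}\le1/2$. Then

$$P(D_i\to\infty\mid\mathcal H_j)\ge1/2\qquad\text{on }\{D_j\ge D^*\}.$$

From any configuration, $D_{j+1}\ge D^*$ holds as soon as $U_{j+1}$ avoids $n$ balls of radius $D^*$, whose centers are independent of $U_{j+1}$. These balls cover at most half of $\mathbb B(0,(2n)^{1/d}D^*)$, on which $p_U$ is bounded below. Hence $P(D_i\to\infty\mid\mathcal H_j)$ is bounded below by a positive constant that does not depend on $j$. By Lévy's zero–one law, $D_i\to\infty$ almost surely.

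Fix $t>0$. The sequence $(W_s)$ is tight, so (6.20) implies that $\hat\pi_s(\mathbb B(Z_s,t))\to0$ in probability. On the other hand,

$$E\pi_s(\mathbb B(Z_s,t))=P(|W_s|\le t)\ge P(|V_1|\le b_-t).$$

Therefore $\liminf_se_s\ge2P(|V_1|\le b_-t)$. Letting $t\to\infty$ proves part (c). □
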